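\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,listings}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\pair[1]{\langle #1\rangle}
\newcommand\kw[1]{\mathtt{#1}}
\newcommand\fail{\kw{fail}}
\newcommand\nil{\kw{nil}}
\newcommand\ret{\mathit{ret}}
\newcommand\err{\mathit{err}}
\newcommand\Pl{\mathsf{P}}
\newcommand\Op{\mathsf{O}}
\newcommand\mv[1]{\mathsf{#1}}
\newcommand\tr{\mathrm{tr}}
\newcommand\cost{\mathrm{cost}}
\newcommand\dom{\mathrm{dom}}
\newcommand\ord{\mathrm{ord}}

\begin{document}
\title{Higher-Order Bounded Model Checking at All Input Types, in Size $O(N\log N)$ for $N$ Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order Bounded Model Checking at All Input Types}
\institute{}
\maketitle

\begin{abstract}
Lin and Tzevelekos proved a bounded model checking translation correct for higher-order programs with global references, provided that all inputs have ground type. We remove this restriction. For a program of size $n$ with inputs of any type, a call depth $k$ and a budget of $N\ge1$ calls, we build one quantifier-free formula of $O(nN\log(nN))$ symbols. It describes exactly the runs within these bounds, in all environments that share no references with the program, and linking corresponds to conjunction. In linear integer arithmetic the dependence on $N$ is optimal: the failing inputs of certain programs with constantly many symbols require $\Omega(N\log N)$ symbols. The budget can be dropped for inputs of order at most one; for every other input type, failure at depth two is undecidable. For a fixed program with ground inputs and at most $b\ge2$ calls per body, our formula has size $O(kb^k)$. We show that the original translation can have Ackermannian size in $k$, and its points-to optimisation triply exponential size.
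\end{abstract}

\section{Introduction}

Bounded model checking (BMC)~\cite{BCCZ} looks for errors by expressing all executions of a system, up to some bound, in a single formula. Tools in the style of \textsc{Cbmc}~\cite{CKL} obtain the formula by unwinding loops and inlining calls, and read a failing input off any model that a SAT or SMT solver returns. The reach of the method depends on which inputs may be left unknown and on how fast the formula grows.

Lin and Tzevelekos~\cite{LT18} (see also~\cite{LT19}) developed BMC for \textsc{HORef}, a language in which functions can be passed, returned and stored. Their main result, Theorem~1 of~\cite{LT18}, says that the formula agrees with the semantics up to call depth $k$ whenever the free variables have ground type. They leave higher-order free variables to future work. They also identify the application of a function-valued variable as a cause of blow-up, and reduce it with a points-to analysis.

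Later work treats unknown functions by other means. Symbolic execution game semantics~\cite{LT20}, the closest result to ours, is sound and complete for stateful libraries of arbitrary order. It bounds both the call depth and the number of consecutive callbacks, and explores the resulting paths one at a time. Trace enumeration also underlies the recent smart contract checker of~\cite{KLT25}. For pure programs, counterexample-complete procedures appear in~\cite{NVH,VKK}. Symbolic evaluation with merging is verified in~\cite{PNWT}, and DAG inlining~\cite{LQ} shrinks formulas for first-order procedures. We know of no quasi-linear translation for open higher-order stateful programs, and of no lower bound on the size of one.

We prove the following. Sizes count an integer literal as one symbol unless we say otherwise.
\begin{itemize}
\item The soundness theorem of~\cite{LT18} extends to inputs of all types, for runs in which the program takes part in at most $N$ calls. For a fixed program the formula has size $O(N\log N)$ (Theorem~\ref{thm:sound}). Environments have private references and are translated separately.
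\item A linear arithmetic formula that captures the failing inputs may need size $\Omega(N\log N)$, for programs of constant size (Theorem~\ref{thm:lower}). This needs no complexity assumption.
\item For a fixed program with inputs of order at most one and at most $b\ge2$ calls per body, the depth $k$ is the only bound needed, and the size is $O(kb^k)$. For linear programs, uninterpreted functions give $O(b^k)$, which is optimal when literals are charged their binary length (Theorem~\ref{thm:ground}). The two translations of~\cite{LT18} can be Ackermannian and triply exponential (Proposition~\ref{prop:old}).
\item For each input type of order at least two and each $k\ge2$, failure at depth $k$ is undecidable, so a second bound is unavoidable (Theorem~\ref{thm:undec}).
\end{itemize}

To see the difficulty, take an unknown $f:(\kw{unit}\to\kw{unit}\to\kw{unit})\to\kw{unit}$ and an integer reference $r$.
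\begin{lstlisting}
r := 0;
f ($\lambda$u. r := !r + 1; let i = !r in $\lambda$v. assert(i = !r))
\end{lstlisting}
The assertion fails if $f$ calls its argument twice and then calls the first of the two functions it has received. In general $f$ can collect many functions and call them in any order. We do not split on these choices. The interaction with $f$ is written as a list of integer unknowns, with functions represented by addresses. A deterministic checker replays the program against the list in time $O(N)$, and the formula says that the checker accepts. Applying an unknown function then costs one table lookup. The same example explains the lower bound, since each choice made by $f$ carries about $\log N$ bits.

The ingredients have known origins. Traces, composition and definability come from operational game semantics~\cite{Laird,LT20}; we prove versions that track the call depth exactly. The checker uses closures in the manner of Landin~\cite{Landin}. Its encoding follows the quasi-linear reductions from random-access machines to satisfiability~\cite{GS,Robson}, with routing networks as in~\cite{BCGT}. The lower bounds use the midpoint argument of Lubin, Zadik and Vielma~\cite{LZV} and carry-free digit sets in the style of Behrend~\cite{Behrend}.

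Section~\ref{sec:lang} recalls the language and adds environments. Section~\ref{sec:trans} defines the translation and Section~\ref{sec:sound} proves it correct. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:comp} the comparison with earlier methods.

\section{The Language: \textsc{HORef} with Environments}\label{sec:lang}

The syntax is that of~\cite{LT18}, with the usual simple typing:
\begin{align*}
\theta::={}&\kw{unit}\mid\kw{int}\mid\theta\times\theta\mid\theta\to\theta
\qquad\qquad v::=x\mid m\mid i\mid()\mid\pair{v,v}\\
M::={}&\fail\mid x\mid m\mid i\mid()\mid r:=M\mid{!r}\mid M\oplus M\mid\pair{M,M}\mid\pi_1M\mid\pi_2M\\
&\mid x\,M\mid m\,M\mid\lambda x.M\mid\kw{if}\ M\ \kw{then}\ M\ \kw{else}\ M\\
&\mid\kw{let}\ x=M\ \kw{in}\ M\mid\kw{letrec}\ x=\lambda x.M\ \kw{in}\ M
\end{align*}
Here $m$ ranges over method names, $r$ over global references of any type, and $i$ over integers. Sequencing and $\kw{assert}$ are the usual abbreviations. Base types have order $0$, a product has the larger order of its factors, and $\ord(\theta\to\theta')=\max(\ord(\theta)+1,\ord(\theta'))$. Types of order $0$ are \emph{ground}. The default term $\delta_\theta$ is built from $()$, $0$, pairs and $\delta_{\theta\to\theta'}=\lambda x.\delta_{\theta'}$.

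The symbol $\oplus$ ranges over a finite list of total operations on $\mathbb Z$ that includes $+$, $-$ and the $0/1$-valued tests $\le$ and $=$. Constants in our upper bounds depend on the length of this list. A program is \emph{linear} if each operation is one of the two tests or has the form $(x,y)\mapsto cx+c'y$.

\paragraph{Bounded Operational Semantics.}
A repository $R$ maps finitely many names to abstractions, and a store $S$ maps finitely many references to values. They are \emph{valid}, together with a term, if they define every name and reference that occurs. The judgement $(M,R,S,k)\Downarrow(\chi,R',S')$ of~\cite{LT18} gives an \emph{outcome} $\chi$, which is a value, $\fail$, or $\nil$ when the call depth would exceed $k$. We use its small-step form. Evaluation contexts are
\begin{align*}
K::={}&\bullet\mid r:=K\mid K\oplus M\mid v\oplus K\mid\pair{K,M}\mid\pair{v,K}\mid\pi_jK\mid m\,K\\
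&\mid\kw{if}\ K\ \kw{then}\ M\ \kw{else}\ M\mid\kw{let}\ x=K\ \kw{in}\ M .
\end{align*}
A state consists of a closed term, a bound $d$ (initially $k$), a stack of frames $(K,d)$, a repository and a store.
\begin{itemize}
\item Arithmetic, projections, $\kw{let}$, reads and writes reduce as usual. A conditional takes its first branch on a nonzero integer.
\item $\lambda x.M$ reduces to a fresh name $m$, and $R(m)$ becomes $\lambda x.M$. A $\kw{letrec}$ does the same and substitutes $m$ for the recursive variable.
\item At $K[m\,v]$ with $d>0$ and $R(m)=\lambda x.M$, a \emph{call step} pushes $(K,d)$ and continues with $M\{v/x\}$ at bound $d-1$.
\item At a value $v$ with top frame $(K,d')$, a \emph{return step} pops the frame and continues with $K[v]$ at bound $d'$.
\item The run stops with $\fail$ at $K[\fail]$, with $\nil$ at $K[m\,v]$ if $d=0$, and with $v$ at a value $v$ if the stack is empty.
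\end{itemize}
An \emph{activation} is the evaluation of the main term or of one called body.

\paragraph{Nominal determinacy.}
Write $\chi\sim_\Delta\chi'$ if a finite type-preserving permutation of names that fixes $\Delta$ pointwise takes $\chi$ to $\chi'$. The outcomes of a closed valid configuration $(M,R,S,k)$ form one class of $\sim_{\dom(R)}$~\cite[Lemma~1]{LT18}, so we may fix how fresh names are chosen.

We take a name to be a function type together with a nonzero integer, its \emph{address}. Names in one repository have distinct addresses. There are two players: $\Pl$ owns the names with positive addresses and $\Op$ those with negative addresses. The references are also divided between them. The main activation belongs to $\Pl$, and an activation of $m$ belongs to the owner of $m$. A fresh name belongs to the player whose activation creates it, and takes the next address beyond all those of that player in the repository.

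\paragraph{Programs and environments.}
Fix an \emph{interface}, consisting of inputs $x_1:\theta_1,\dots,x_s:\theta_s$ and a result type $\theta_0$. A \emph{program} is a valid triple $P=(M,R,S)$ with $M:\theta_0$, whose free variables are inputs and whose names and references belong to $\Pl$. An \emph{environment} is a closed valid triple $E=(\sigma,R_E,S_E)$, where $\sigma$ gives each input a value of its type, and all names and references belong to $\Op$. Programs and environments are both called \emph{components}.

The \emph{linked run} is the run of $(M,R\cup R_E,S\cup S_E,k)\{\sigma\}$. We say that $P$ \emph{fails in} $E$ if it stops with $\fail$ in an activation of $\Pl$. Its \emph{cost} for a player is the number of call steps whose calling activation or called method belongs to that player. We write $\cost(P,E)$ for the cost for $\Pl$, so calls internal to the environment are not counted. For ground inputs, the closing assignments of~\cite{LT18} are the environments $(\sigma,\emptyset,\emptyset)$.

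The \emph{size} of a component $C$ is the number of symbols in $C$ and in the interface. Its \emph{width} $b$ is the largest number of applications in the main term or in the body of an abstraction, ignoring those under a further $\lambda$. An activation makes at most $b$ calls, so all runs stop. We put
\[\beta_k(C)=b+b^2+\dots+b^k .\]

\section{A Bounded Translation for Open Programs}\label{sec:trans}

The translation describes the interactions in which a component can take part. A \emph{move} is made by one of the players and has one of the forms
\[\mv{init}(v_1,\dots,v_s),\qquad\mv{call}(m,v,d),\qquad\mv{return}(v),\qquad\mv{stop}(\chi).\]
In a call, $d$ is the bound at which the body of $m$ will run. A call is \emph{pending} until it is answered, and a return answers the latest pending call.

\begin{definition}
A finite sequence of moves is a \emph{legal trace}, for the given interface and $k$, if the following hold.
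\begin{enumerate}
\item[(L1)] The players alternate, starting with $\Op$. The first move is the only $\mv{init}$ and the last is the only $\mv{stop}$.
\item[(L2)] In $\mv{call}(m,v,d)$ the name $m$ belongs to the other player, and $0\le d<d'$. Here $d'$ is the bound in the latest pending call, or $k$ if there is none.
\item[(L3)] A return occurs only when a call is pending, and $\mv{stop}(v)$ with a value $v$ only when none is.
\item[(L4)] All values are closed and have the type required by the interface, the called method or the answered call.
\item[(L5)] Distinct names have distinct addresses, and each name occurs first in a move of its owner.
\end{enumerate}
\end{definition}

The trace $\tr(P,E)$ of a linked run begins with $\mv{init}(\sigma(x_1),\dots,\sigma(x_s))$. It then lists the call and return steps that pass control from one player to the other. It ends with $\mv{stop}(\chi)$, made by the player in control.

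A component can also be run alone, with its own repository, store and stack. The stack may contain markers $\diamond$. While waiting, the component reacts to the other player's moves:
\begin{itemize}
\item on $\mv{init}$, a program substitutes the inputs and starts its main term at bound $k$;
\item on $\mv{call}(m,v,d)$, it pushes $\diamond$ and starts the body of $m$ on $v$ at bound $d$;
\item on $\mv{return}(v)$, it pops a frame $(K,d)$ and continues with $K[v]$ at bound $d$.
\end{itemize}
It then takes the steps of Section~\ref{sec:lang} until one of the following applies, and waits again:
\begin{itemize}
\item at $K[m\,v]$ with $d>0$ and $m$ owned by the other player, it pushes $(K,d)$ and plays $\mv{call}(m,v,d-1)$;
\item at a value $v$ with $\diamond$ on top, it pops $\diamond$ and plays $\mv{return}(v)$;
\item where a run would stop with $\chi$, it plays $\mv{stop}(\chi)$.
\end{itemize}
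An environment opens by playing its $\mv{init}$ move. A component \emph{follows} a legal trace $\tau$ if, given the other player's moves of $\tau$ in order, it plays exactly the remaining moves of $\tau$. The \emph{cost} of doing so is the number of call moves in $\tau$ plus the number of call steps that the component makes to its own methods.

\begin{example}
Write names as their addresses and let $k=2$. The program in the Introduction follows this trace at cost $4$:
\begin{gather*}
\mv{init}(-1)\ \ \mv{call}(-1,1,1)\ \ \mv{call}(1,(),0)\ \ \mv{return}(2)\\
\mv{call}(1,(),0)\ \ \mv{return}(3)\ \ \mv{call}(2,(),0)\ \ \mv{stop}(\fail).
\end{gather*}
\end{example}

\paragraph{Formulas.}
Our formulas are quantifier-free and have integer variables. They use literals, $+$, $<$, $=$ and atoms $z=x\oplus y$. A formula is \emph{linear} if all its atoms compare affine terms with integer coefficients. The \emph{size} of a formula is its number of symbols, where a variable, literal or coefficient counts as one.

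A move is coded by a \emph{record} of $w$ integers. The record lists the player, the kind of move, the address of the called method, the bound, and the leaves of the values carried, with names given by address. The three sorts of outcome count as different kinds, and unused cells are $0$. The number $w$ depends only on the interface and is linear in its size.

All translations have the \emph{shared variables} $\ret,y_1,y_2,\dots$, each a record. An assignment \emph{spells} the legal trace $\mu_1\dots\mu_\ell$ if $y_i$ codes $\mu_i$ for $i\le\ell$ and $\ret$ codes $\mu_\ell$. It spells at most one legal trace, because earlier moves determine the types needed to decode the next record. We write $\ret=\chi$ for the equations saying that $\ret$ codes $\mv{stop}(\chi)$ by either player. We write $\err$ for those saying that it codes $\mv{stop}(\fail)$ by $\Pl$. Ground inputs are identified with their cells in $y_1$.

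\paragraph{The translation.}
Let $C$ be a component of size $n$, and let $T=n(N+1)$. A trace followed at cost at most $N$ has at most $2N+2$ moves. The \emph{checker} is a deterministic random-access machine whose memory initially holds $C$, $k$, $N$ and the records $\ret,y_1,\dots,y_{2N+2}$. In $O(T)$ steps it tests whether they spell a legal trace that $C$ follows at cost at most $N$. The formula
\[\sem{C}_{k,N}=\mathit{Steps}\land\mathit{Route}\land\mathit{Memory}\]
says that the checker accepts. Its first part unrolls the checker and leaves the results of memory reads free. The second rearranges the list of memory accesses. The third demands that the rearranged list is sorted by address and time, and that each read agrees with the preceding access to its address. Appendix~\ref{apx:enc} gives the checker and the three parts. All variables other than the shared ones are private to the formula. For a linear program the formula is linear.

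For an environment we set
\[E^\circ=\sem{E}_{k,\,N(1+\beta_k(E))}.\]
This takes the place of the formula $\sigma^\circ=\bigwedge_i x_i=\sigma(x_i)$ of~\cite{LT18}. It depends on the interface and the bounds, but not on the program.

\paragraph{Model Checking with the Translation.}
To search for errors, compute $\phi=\sem{P}_{k,N}$ and pass $\phi\land\err$ to a solver. By the next theorem, a model yields the code of an environment in which $P$ fails. If there is no model, no environment makes $P$ fail within the bounds.

\section{Soundness of the Translation}\label{sec:sound}

\begin{theorem}[Soundness]\label{thm:sound}
Let $P=(M,R,S)$ be a program of size $n$ with inputs of arbitrary types, let $k,N\in\mathbb N$, and put $T=n(N+1)$. The formula $\phi=\sem{P}_{k,N}$ has size $O(T\log T)$, and is computable in time polynomial in $T$ and the bit lengths of $P$ and $k$. Moreover:
\begin{enumerate}
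\item[(a)] For every environment $E=(\sigma,R_E,S_E)$, the formula $\phi\land E^\circ$ is satisfiable iff $\cost(P,E)\le N$. In that case, for every outcome $\chi'$, these are equivalent:
\begin{enumerate}
\item[1.] $(M,R\cup R_E,S\cup S_E,k)\{\sigma\}\Downarrow(\chi',R',S')$ for some $R',S'$;
\item[2.] $\exists\chi\sim_{\dom(R\cup R_E)}\chi'.\ (\phi\land E^\circ)\implies(\ret=\chi)$.
\end{enumerate}
\item[(b)] The models of $\phi$ spell exactly the traces $\tr(P,E)$ with $\cost(P,E)\le N$, and a suitable $E$ can be computed from each model.
\item[(c)] If all inputs have order at most one, or if $k\le1$, then $\cost(P,E)\le\beta_k(P)$ for every $E$. With $N=\beta_k(P)$, parts (a) and (b) then cover all environments.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:enc}--\ref{lem:def}, stated below. The size and time bounds are part of Lemma~\ref{lem:enc}.

(a) Let $\tau=\tr(P,E)$ end with $\mv{stop}(\chi_0)$. By Lemma~\ref{lem:enc}, a model of $\phi\land E^\circ$ spells a legal trace that $P$ follows at cost at most $N$, and a legal trace that $E$ follows. The two coincide, so both are $\tau$ by Lemma~\ref{lem:comp}. Hence $\cost(P,E)\le N$, and the model satisfies $\ret=\chi_0$.

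Conversely, suppose $\cost(P,E)\le N$. Then $\Pl$ calls $\Op$ at most $N$ times. Every activation of $\Op$ descends from one of these calls through activations of $\Op$ alone. The activations descending in this way from one call make at most $\beta_k(E)$ calls in total. So the cost for $\Op$ is at most $N(1+\beta_k(E))$. By Lemmas~\ref{lem:enc} and~\ref{lem:comp}, an assignment spelling $\tau$ extends to a model of $\phi$ and to a model of $E^\circ$. The private variables are disjoint, so the conjunction is satisfiable.

A satisfiable formula implies $\ret=\chi$ for at most one $\chi$. Statement~2 therefore says that $\chi_0\sim_{\dom(R\cup R_E)}\chi'$, which is statement~1 by nominal determinacy.

(b) Each such trace is spelled by a model, by Lemmas~\ref{lem:enc} and~\ref{lem:comp}. Conversely, a model spells a legal trace $\tau$ that $P$ follows at cost at most $N$. Lemma~\ref{lem:def} gives an environment $E_\tau$ that follows $\tau$. By Lemma~\ref{lem:comp}, $\tau=\tr(P,E_\tau)$ and $\cost(P,E_\tau)\le N$.

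(c) It is enough to show that $\Op$ makes no call move. The activations of $\Pl$ then form one tree under the main activation, and make at most $\beta_k(P)$ calls.

If $k\le1$, every activation of $\Op$ has bound $0$ and makes no call. If the inputs have order at most one, consider the moves before a supposed first call by $\Op$. Among them $\Pl$ makes only calls. By induction along the trace, the values played by $\Op$ have order at most one. So each method called by $\Pl$ has a ground argument and a result of order at most one. No name of $\Pl$ has therefore occurred, and the call contradicts (L2) and (L5).\qed
\end{proof}

The three lemmas are proved in the Appendix.

\begin{lemma}[Encoding]\label{lem:enc}
Let $C$ be a component of size $n$ and let $T=n(N+1)$. An assignment to the shared variables extends to a model of $\sem{C}_{k,N}$ iff it spells a legal trace that $C$ follows at cost at most $N$. The formula has size $O(T\log T)$, and is computable in time polynomial in $T$ and the bit lengths of $C$ and $k$.
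\end{lemma}

\begin{lemma}[Composition]\label{lem:comp}
The trace $\tr(P,E)$ is the unique legal trace followed by both $P$ and $E$. Each follows it at the cost of the linked run for its player.
\end{lemma}

\begin{lemma}[Definability]\label{lem:def}
From a legal trace $\tau$ one can compute an environment $E_\tau$ that follows $\tau$.
\end{lemma}

For ground inputs we recover the statement of~\cite[Theorem~1]{LT18}, now with a size bound.

\begin{corollary}\label{cor:ground}
Let $N=\beta_k(P)$. If $P$ has ground inputs and $E=(\sigma,\emptyset,\emptyset)$, the equivalence in Theorem~\ref{thm:sound}(a) holds with $\sigma^\circ$ in place of $E^\circ$. For any fixed $P$ of width $b$, the size of $\sem{P}_{k,N}$ is $O(kb^k)$ if $b\ge2$, and $O(k\log k)$ if $b=1$.
\end{corollary}

\begin{proof}
The formula $\phi\land\sigma^\circ$ is satisfiable by (b) and (c). In the trace spelled by a model, $P$ receives the inputs $\sigma$ and holds no name of $\Op$, so its first move is a $\mv{stop}$. That trace is $\tr(P,E)$, and we conclude as in (a). The sizes follow by substituting $N$.\qed
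\end{proof}

\section{Lower Bounds for Bounded Translations}\label{sec:lower}

A formula \emph{defines}, on some of its variables, the set of their values that extend to a model. Our size bounds concern formulas that define sets of failing inputs, as $\phi\land\err$ does. They assume nothing about how a formula is produced or what its other variables mean.

Call $Z\subseteq\mathbb Z$ \emph{progression-free} if $z+z'=2z''$ with $z,z',z''\in Z$ forces $z=z'$. The next lemma adapts the midpoint lemma~\cite[Lemma~2]{LZV} to Boolean combinations.

\begin{lemma}\label{lem:mid}
If a linear formula of size $s$ defines a progression-free set $Z$ on a variable $z$, then $|Z|\le3^s$.
\end{lemma}

\begin{proof}
Let there be $\alpha$ atoms and $\nu$ variables, so $\alpha+\nu\le s$. The truth of each atom depends on the sign of one affine form. Choose a model for each element of $Z$, and record the signs of the $\alpha$ forms and the parities of the $\nu$ variables. If $|Z|>3^\alpha2^\nu$, two chosen models have the same record. Their midpoint is integral and gives every form the same sign, so it is a model too. Thus $Z$ contains the midpoint of two distinct elements, a contradiction.\qed
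\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\ge3$ and $h=\lfloor(N-1)/2\rfloor$. There is a linear program $Q_N$, with five operations and size independent of $N$, whose inputs are an integer $z$ and a function $f$ of order two, and which has the following property. Suppose that the set defined on $z$ by a linear formula $\psi$
\begin{enumerate}
\item[(i)] contains every $z$ for which $Q_N$ fails in some environment at depth $2$ and cost at most $N$, and
\item[(ii)] contains only $z$ for which $Q_N$ fails in some environment, at some depth and cost.
\end{enumerate}
Then $\psi$ has size at least $h\log_3h$. The linear formula $\sem{Q_N}_{2,N}\land\err$ satisfies (i) and (ii), and has size $O(N\log N)$.
\end{theorem}

\begin{proof}
Put $B=2h^2+1$ and take $(x,y)\mapsto Bx+y$ as the fifth operation. The references $a,c,q$ start at $0$, and the main term is:
\begin{lstlisting}
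f ($\lambda$u. q := !q + !c + !c + 1; c := !c + 1;
       let i = !c in let j = !q in
       $\lambda$v. if i $\le h$ then a := $B$*($B$*!a + i) + j else ());
if !a = z then fail else ()
\end{lstlisting}
Let $Z^*$ be the set of natural numbers whose base-$B$ digits, grouped in pairs from the right, have the form $(i,i^2)$ with $0\le i\le h$. Neither abstraction contains an application, so their bodies are never interrupted. Between activations of these bodies we thus always have $q=c^2$ and $a\in Z^*$. By (ii), $\psi$ defines a subset of $Z^*$.

The set $Z^*$ is progression-free. Digits are at most $h^2<B/2$, so an equation $z+z'=2z''$ holds digit by digit. For each pair of digits this gives $i+i'=2i''$ and $i^2+i'^2=2i''^2$. Hence $(i-i')^2=2(i^2+i'^2)-(i+i')^2=0$.

For $i_1,\dots,i_h\in\{1,\dots,h\}$, let $f$ be the method
\[\lambda g.\ \kw{let}\ g_1=g\,()\ \kw{in}\ \cdots\ \kw{let}\ g_h=g\,()\ \kw{in}\ g_{i_1}();\dots;g_{i_h}().\]
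The run has depth $2$ and cost $2h+1\le N$. It fails when $z$ has the digit pairs $(i_1,i_1^2),\dots,(i_h,i_h^2)$. By (i), $\psi$ defines at least $h^h$ numbers, and Lemma~\ref{lem:mid} applies. The last claim follows from Theorem~\ref{thm:sound}.\qed
\end{proof}

\paragraph{Dependence on the depth.}
We next consider formulas with uninterpreted functions as well. The \emph{weight} of a formula is its size when each literal and coefficient is charged its binary length.

\begin{theorem}\label{thm:ground}
Fix $b\ge2$.
\begin{enumerate}
\item[(a)] Let $P$ be a fixed linear program of width at most $b$ with inputs of order at most one. Parts (a)--(c) of Theorem~\ref{thm:sound}, with $N=\beta_k(P)$, also hold for a linear formula with uninterpreted functions that has weight $O(b^k)$.
\item[(b)] There is a fixed linear program of width $b$, with two integer inputs, for which a formula defining the inputs that fail at depth $k$ must have size $\Omega(b^k)$ if it is linear. It must have weight $\Omega(b^k)$ if it is linear with uninterpreted functions.
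\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) changes only $\mathit{Route}$, and is proved at the end of Appendix~\ref{apx:enc}. For (b), take inputs $d,z$ and references $p,a$ that start at $1,0$. Each sequence of recursive calls below has length $b$.
\begin{lstlisting}
letrec up = $\lambda$e. if e then (up (e-1); ...; up (e-1))
                else p := 3*!p in
letrec cut = $\lambda$e. if e then (cut (e-1); ...; cut (e-1))
                 else (a := 3*!a;
                       if !p $\le$ !a then a := !a - !p else ()) in
up d; a := z - !p; cut d; if !a = 0 then fail else ()
\end{lstlisting}
Conjoin $d=k-1$ to the formula, which adds constant size and weight $O(\log k)$. Put $t=b^{k-1}$. The depth bound is not exceeded, and \texttt{up} sets $p=3^t$. The final value of $a$ is
\[3^t\Bigl(z-3^t-\sum_{i=1}^t\varepsilon_i3^{t-i}\Bigr),\]
where $\varepsilon_i\in\{0,1\}$ records whether the $i$th subtraction took place. So failure implies that $z-3^t$ can be written with $t$ ternary digits from $\{0,1\}$. Conversely, for such $z$ each round removes the leading digit, and the program fails. These $2^t$ values of $z$ form a progression-free set, since adding two such digit strings causes no carry. Lemma~\ref{lem:mid} gives the first bound.

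Now let the formula have uninterpreted functions and weight $s$, and fix a model. Introduce a variable for each subterm, and form a linear system from:
\begin{itemize}
\item the defining equation of each arithmetic subterm;
\item for each atom, the relation $<$, $=$ or $>$ that holds between its sides;
\item for each function symbol, with its applications sorted lexicographically by argument values, the relations between corresponding arguments of consecutive applications, and equality of their results when all arguments agree.
\end{itemize}
The system has an integer solution, and every integer solution yields a model. Write it as $Au\le c$, with $\nu=O(s)$ unknowns. It has $O(s)$ rows with $O(1)$ nonzero entries each, and each occurrence of a literal or coefficient affects $O(1)$ rows. A subdeterminant of $[A\;c]$ is bounded in absolute value by the product of the $1$-norms of the nonzero rows, which is $2^{O(s)}$.

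A system with an integer solution has one with entries of absolute value at most $(\nu+1)\Delta$, where $\Delta$ bounds these subdeterminants~\cite[Theorem~17.1]{Schrijver}. So some model has $z\le2^{O(s)}$. Every failing $z$ is at least $3^t$, whence $s=\Omega(t)$.\qed
\end{proof}

For ground inputs and formulas without uninterpreted functions, a factor of $k$ remains between Corollary~\ref{cor:ground} and Theorem~\ref{thm:ground}(b). We do not close this gap.

\paragraph{Necessity of the budget.}
Theorem~\ref{thm:sound}(c) lists all the cases in which the depth bound suffices by itself.

\begin{theorem}\label{thm:undec}
Fix a type $\theta$ of order at least two, and $k\ge2$. It is undecidable whether a linear program with one input of type $\theta$ fails in some environment at depth $k$. Hence no computable translation of these programs into a decidable logic is sound and complete for failure at depth $k$.
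\end{theorem}

\begin{proof}
Halting of two-counter machines is undecidable~\cite{Minsky}. Keep the state and counters of a machine in three references. Let $\mathit{step}$ be a term without applications that fails in the halting state, and otherwise performs one transition. Define the main term $U_\theta(x)$ by recursion on $\theta$.
\begin{itemize}
\item If $\theta=\theta_1\times\theta_2$, choose $j$ with $\ord(\theta_j)\ge2$ and take $\kw{let}\ y=\pi_jx\ \kw{in}\ U_{\theta_j}(y)$.
\item If $\theta=\theta_1\to\theta_2$ with $\theta_1$ ground, take $\kw{let}\ y=x\,\delta_{\theta_1}\ \kw{in}\ U_{\theta_2}(y)$.
\item If $\theta=\theta_1\to\theta_2$ with $\theta_1$ not ground, take $x\,A;()$. Here $A$ is $\delta_{\theta_1}$ with each outermost abstraction $\lambda u.M$ changed to $\lambda u.(\mathit{step};M)$.
\end{itemize}
The program can fail only in $\mathit{step}$, and so only if the machine halts. If it halts, take an environment that answers the calls of the second case, and then applies a function in $A$ sufficiently many times in a row. These callbacks run at bound $k-2\ge0$, so the program fails.\qed
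\end{proof}

\section{Comparison with Earlier Translations}\label{sec:comp}

We use only the following features of the two translations in~\cite{LT18}. Translating an abstraction at a bound other than $\nil$ creates a name and adds an equation to the formula. Translating $x\,M$ at bound $j$ translates the body of every candidate for $x$ at bound $j-1$, passing the growing repository from one candidate to the next. At $j=0$ these bodies are cut off and create nothing. Variables bound by $\kw{let}$ and $\kw{letrec}$ remain variables.

In the basic translation, the candidates are all methods of the type of $x$ in the repository on entry. In the optimised one they form a points-to set $pt(x)$. An assignment to $r$ overwrites $pt(r)$. The branches of a conditional start from the same map $pt$, as do the candidates of an application, and the resulting maps are merged by union.

Let $F_0(p)=p+1$, and let $F_{j+1}(p)$ be the $p$-fold iterate of $F_j$ on $p$. Then $F_j(2)\ge j$, so $F_{j+1}(2)=F_j(F_j(2))\ge F_j(j)$ has Ackermannian growth.

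\begin{proposition}\label{prop:old}
There are fixed programs $A_1$ and $A_2$ with only ground inputs such that, for $k\ge3$:
\begin{enumerate}
\item[(a)] the basic translation of $A_1$ has size at least $F_{k-2}(2)$, while Corollary~\ref{cor:ground} gives $O(k\log k)$;
\item[(b)] the optimised translation of $A_2$ has size at least $2^{2^{2^{k-3}}}$, while Corollary~\ref{cor:ground} gives $O(k3^k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
All methods below have type $\kw{unit}\to\kw{unit}$. We count the names created.

(a) Let $A_1$ be the following program, of width $1$.
\begin{lstlisting}
letrec f = $\lambda$x. (let g = $\lambda$y. f y in g x) in f ()
\end{lstlisting}
We claim that an application at bound $j\ge1$, entered with $p$ methods, ends with at least $F_{j-1}(p)$. For $j=1$, the body of $f$ is a candidate and creates a name. For $j>1$, each of the $p$ candidates contains an application at bound $j-1$. So the monotone function $F_{j-2}$ is iterated $p$ times, which proves the claim. The outermost application creates a second method and then reaches an application at bound $k-1$. This leaves at least $F_{k-2}(2)$ methods.

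(b) Let $r$ initially hold a method $\lambda v.()$, whose body has no effect on the analysis. Write $D$ for $(\kw{let}\ g={!r}\ \kw{in}\ g\,())$. The program $A_2$ has width $3$ and an integer input $z$.
\begin{lstlisting}
letrec mk = $\lambda$u. if z then r := ($\lambda$v. mk (); $D$; $D$) else ()
in mk (); mk (); $D$
\end{lstlisting}
Count the names in $pt(r)$ created by the displayed $\lambda v$. A call of \texttt{mk} at a positive bound adds one. Let $H_j(p)$ be the count after translating $D$ at bound $j$ from count $p$. Then $H_1(p)=p$. Different candidates create different names, so for $j\ge2$
\[H_j(p)=p+p\,\bigl(H_{j-1}(H_{j-1}(p+1))-p\bigr).\]
Thus $H_2(p)=2p$ and $H_3(p)=3p^2+5p\ge p^2$. For $p\ge1$ we have $H_j(p)\ge H_{j-1}(H_{j-1}(p+1))$, and induction gives $H_j(p)\ge p^{2^{2^{j-3}}}$ for $j\ge3$. The main term ends with count $H_k(2)$.\qed
\end{proof}

\paragraph{Comparison with symbolic execution.}
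The symbolic semantics of~\cite{LT20} branches on the method that the environment calls. With $2h$ consecutive callbacks allowed, the program $Q_N$ therefore has at least $h^h=N^{\Omega(N)}$ failing paths. One formula of size $O(N\log N)$ covers all of them. These comparisons concern worst-case size. We have not implemented the translation and make no claim about solver times.

\appendix

\section{Proof of Lemma~\ref{lem:enc}}\label{apx:enc}

Our machines have a fixed list of instructions, finitely many integer registers and a memory $\mathbb Z\to\mathbb Z$. An instruction sets a register to a constant, applies an operation $\oplus$, jumps on a nonzero register, loads, stores, accepts or rejects. Memory outside the input starts at $0$. Interleaving provides any fixed number of arrays indexed by $\mathbb Z$.

\paragraph{The checker.}
The component is described in $O(n)$ cells. The description contains its syntax trees, with bound variables renamed apart and with variables and references numbered. It also contains the addresses of the initial methods, and the interface types with equal subexpressions numbered equally. With $k$, $N$ and the $2N+3$ records, the input occupies $O(T)$ cells.

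The checker first tests that the records spell a legal trace. It keeps a stack with the bound and result type of each pending call. It also keeps an array with the type of every address seen so far. For each record it does the following.
\begin{itemize}
\item It checks the player, kind and bound against (L1)--(L3). In a call, the method's address must have been seen and must have the other player's sign.
\item It finds the expected type from the interface, the array or the stack, and traverses its leaves. At a leaf of function type, an address seen before must have that type. A new address must have the sign of the moving player, and is entered in the array.
\item It checks that unit leaves and unused cells are $0$.
\end{itemize}
At the first $\mv{stop}$ it compares the record with $\ret$. It rejects if a test fails or there is no $\mv{stop}$. Every type met is a subexpression of the interface, so each record takes $O(n)$ steps.

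The checker then runs $C$ against this trace. A value occupies one cell: an integer stands for itself, $()$ is $0$, a name is its address, and a pair is a pointer to two cells that are never changed. The store is an array indexed by reference numbers.

Substitutions are delayed. Each activation has a \emph{block} with one cell per variable of $C$, and blocks are never freed. A method of $C$ at address $a$ is represented by a syntax node $\mathit{code}[a]$ and a pointer $\mathit{block}[a]$. Initial methods point to a block that holds the inputs, and the main term runs in a copy of that block. Bodies are traversed from left to right with a control stack, as follows.
\begin{itemize}
\item A variable is read from the current block, and a $\kw{let}$ writes to it.
\item An abstraction takes the next address $a$, and sets $\mathit{code}[a]$ to its node and $\mathit{block}[a]$ to the current block. A $\kw{letrec}$ also writes $a$ into the cell of its variable.
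\item An activation of the method at $a$ copies $\mathit{block}[a]$, writes the argument into the copy, and traverses the body of $\mathit{code}[a]$.
\item The remaining constructs, the bounds and the markers $\diamond$ are treated as in Sections~\ref{sec:lang} and~\ref{sec:trans}. The sign of an address tells whose method is called.
\end{itemize}
An activation writes only to its own block, and passes each binder of its body at most once. Since binders are distinct, the cell of a variable in scope at an abstraction does not change after that abstraction is evaluated. By induction on steps, the repository entry at $a$ is therefore $\mathit{code}[a]$ with its free variables replaced by their values in $\mathit{block}[a]$. In the same way, the control stack and the blocks represent the current term and the frames. So the checker performs the run of $C$ defined in Section~\ref{sec:trans}.

Moves of the other player are unpacked from their records, and moves played by $C$ are compared with theirs. Either takes $O(n)$ steps, by traversing the type. By (L5), a name of $C$ in an incoming move was played by $C$ earlier, so its table entries exist. The checker counts the cost. It rejects on a mismatch or as soon as the cost exceeds $N$, and otherwise accepts at the $\mv{stop}$.

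There are at most $N+1$ activations. Each spends $O(n)$ steps on copying and $O(1)$ steps on each node of its body. With at most $2N+2$ moves, the total is $O(T)$ steps.

\paragraph{The formula.}
Let the input lie in cells $1,\dots,I$, where $I=O(T)$. Choose a power of two $L=O(T)$ that exceeds $I$ plus the time bound. For each $t\le L$ introduce an \emph{access} $(a_t,t,e_t,u_t)$, consisting of an address, the time, a write flag and a value.

The formula $\mathit{Steps}$ says that the first $I$ accesses write the input, each cell being a literal or a shared variable. The remaining times are the steps of the checker. Each has its own variables for the program counter and the registers. A disjunction over the instructions relates these to the access and to the next step. A load puts $u_t$ into a register without constraining it. Instructions that do not use memory read cell $0$ and ignore the result, and halting instructions repeat. The first state must be initial and the last accepting. This has size $O(L)$.

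A Bene\v{s} network on $L$ wires has fewer than $L\log_2L$ two-way switches, and its settings realise all permutations~\cite{Benes}. The formula $\mathit{Route}$ sends the accesses through this network. For each switch it says that the two outputs equal the two inputs in one order or the other. This has size $O(L\log L)$.

The formula $\mathit{Memory}$ says that the outputs increase strictly in the lexicographic order on address and time. It also says that a read has the value of the preceding output if that output has the same address, and the value $0$ otherwise. This has size $O(L)$.

For given accesses, $\mathit{Route}\land\mathit{Memory}$ is satisfiable iff every read returns the latest earlier value written to its address, or $0$ if there is none. By induction on time, a model of all three parts therefore describes the actual run of the checker, and that run accepts. Conversely, an accepting run and a switch setting that sorts its accesses give a model. All three parts can be written down in the stated time.\qed

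\paragraph{Proof of Theorem~\ref{thm:ground}(a).}
Take four private unary function symbols $G_1,\dots,G_4$ and variables $p_1,\dots,p_L$. Replace $\mathit{Route}$ by
\[\bigwedge_{t=1}^L\Bigl(1\le p_t\le L\ \land\ (G_1(p_t),\dots,G_4(p_t))=(a_t,t,e_t,u_t)\Bigr),\]
and use $(G_1(j),\dots,G_4(j))$ as the $j$th output. The equations $G_2(p_t)=t$ force $t\mapsto p_t$ to be a permutation, and every permutation is possible. So the equivalence in Lemma~\ref{lem:enc} still holds, now with size $O(L)$, and the proof of Theorem~\ref{thm:sound} is unchanged.

Replace the numerals $1,\dots,L$ by variables constrained by $c_1=1$ and $c_{j+1}=c_j+1$. For a fixed program, the only unbounded literals left are one occurrence each of $k$ and $N$. With $N=\beta_k(P)$ the weight is $O(b^k)$.\qed

\section{Proof of Lemma~\ref{lem:comp}}

We split each state of the linked run into one part per player $o$. The part of $o$ contains the methods and references owned by $o$. It contains the current term and bound if the current activation belongs to $o$, and is waiting otherwise. Its stack is obtained from the linked stack as follows. Frames of activations of $o$ are kept. A frame from which the other player called a method of $o$ becomes $\diamond$. All other frames are deleted.

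We show by induction on the run that:
\begin{enumerate}
\item each part is the state of its component after the moves made so far;
\item each part mentions only references of its own player;
\item every name in a part that belongs to the other player has occurred in a move.
\end{enumerate}
All three hold after $\mv{init}$. Consider a step that leaves control with the same player. By item~2 it uses and changes only that player's part. It is also the component's step, because the choice of a fresh address depends only on that player's methods.

A call step that changes control pushes a frame in the caller's part and $\diamond$ in the callee's part, and starts the body there. These are the rules for playing and receiving a call. A return step that changes control removes these two entries, as in the rules for a return. In both cases only the value in the move passes between the parts. Values contain no references, so items~2 and~3 are preserved. When the run stops, the active component plays the same $\mv{stop}$.

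Thus both components play their moves of $\tr(P,E)$, and the two notions of cost count the same call steps.

Next we check legality. Every move but the last transfers control, which gives (L1). Pending calls correspond to changes of owner along the linked stack, and bounds decrease along it. This gives (L2) and (L3). Type preservation gives (L4). Item~3 and the choice of fresh addresses give (L5).

Finally, the next move of a component is determined by the moves before it. By induction on prefixes, any legal trace followed by both components equals $\tr(P,E)$.\qed

\section{Proof of Lemma~\ref{lem:def}}

Let $\tau=\mu_1\dots\mu_\ell$. Take $\sigma$ from $\mu_1$, which by (L5) contains only names of $\Op$. The store has a counter $c$, initially $0$. For each call or return $\mu_j$ of $\Pl$ it has a reference $r_j$, of the type of the value that $\mu_j$ carries. These references start with default values, for which we add default methods at unused negative addresses.

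Let $v$ be a value or called method in a move of $\Op$. By (L2) and (L5), each name of $\Pl$ in $v$ occurs in the value carried by an earlier move $\mu_j$ of $\Pl$. Replace the name by the corresponding sequence of projections of $!r_j$, and call the resulting term $\hat v$. It contains no applications.

Put $W[M]=(\kw{let}\ g=\lambda u.M\ \kw{in}\ g\,())$, with $g$ and $u$ fresh. At a positive bound, this evaluates $M$ at the next lower bound and plays no additional move. The names that it creates never appear in a move.

After $\mu_1$, the player $\Op$ moves exactly when the number of pending calls is odd, and the latest pending call is then a call of $\Pl$. For each call $\mu_j=\mv{call}(m,v_j,d_j)$ of $\Pl$, list the moves that $\Op$ makes while $\mu_j$ is the latest pending call. They are calls, possibly followed by one return or $\mv{stop}$. Let $X_j$ be the sequence that starts with $r_j:=x$ and has one piece for each listed move.
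\begin{itemize}
\item For $\mv{call}(m',v,d)$ the piece is $W^{d_j-d-1}[\kw{let}\ g'=\widehat{m'}\ \kw{in}\ g'\,\hat v]$. The exponent is nonnegative by (L2). If a move $\mu_i$ answers this call, the result is assigned to $r_i$.
\item For $\mv{return}(v)$ it is $\hat v$.
\item For $\mv{stop}(\fail)$ it is $\fail$.
\item For $\mv{stop}(\nil)$ it is $W^{d_j+1}[\delta_\theta]$, where $\theta$ is the result type of $m$.
\end{itemize}
By (L3) there is no other case. If the list contains no return or $\mv{stop}$, end $X_j$ with $\delta_\theta$.

Give each name $m$ of $\Op$ in $\tau$ a method with parameter $x$. Its body increments $c$ and then branches on $!c$. If $!c=t$ and the $t$th call of $\Pl$ in $\tau$ is a call $\mu_j$ to $m$, it runs $X_j$. Otherwise it runs a default term. These bodies are well typed by (L4), and their addresses are distinct by (L5). This defines $E_\tau$.

Consider a move of $\Op$ other than $\mu_1$, with latest pending call $\mu_j$. We show by induction that $E_\tau$ reaches the piece of $X_j$ for this move, at bound $d_j$. At that point $c$ counts the earlier calls of $\Pl$, and $r_i$ holds the value of each earlier move $\mu_i$ of $\Pl$.

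If the preceding move is $\mu_j$ itself, the counter selects $X_j$, which stores the argument and arrives at its first piece. Otherwise the preceding move is a return, and it answers the call made by the previous piece of $X_j$. The value passes out through the wrappers and is stored, and the next piece begins at bound $d_j$.

In both cases each term $\hat v$ in the piece evaluates to $v$. A call piece reaches its application at bound $d+1$, and so plays $\mv{call}(m',v,d)$. The pieces for a return and for $\fail$ play those moves directly. The piece for $\nil$ attempts a call at bound $0$, and so plays $\mv{stop}(\nil)$. Hence $E_\tau$ follows $\tau$.\qed

\end{document}
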